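# Tight Approximation Exponents for Clearing Combinatorial Options Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial option is a call or put on a linear combination of assets. Wang, Pennock, Devanur, Rothschild, Tao, and Wellman proved that optimally clearing a market for such options is coNP-hard, even with at most two assets per option. We determine how well the market can be cleared approximately. A riskless match is a *$\rho$-clearing* if it earns at least the optimal profit of the market in which every bid is divided by $\rho$. For $U$ assets and at most $k$ assets per option, with $k\ge2$ fixed, an $O(U^k)$-clearing can be found in polynomial time. Finding a $U^{k-\varepsilon}$-clearing is coNP-hard for every $\varepsilon\in(0,1)$.

More generally, we classify every menu of permitted weight vectors that allows standard options on both sides and boundedly many assets per buy order. Assuming $\mathrm P\ne\mathrm{NP}$, such a menu admits exact clearing, or a constant factor bounded away from one, or a factor $O(U^e)$ with an explicit optimal integer exponent $e\ge1$. The answer depends only on the signs of the weights. Hardness within $U^{1-\varepsilon}$ persists even if every contract is an option to swap one asset for another.

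## 1 Introduction

An option on several assets lets an investor trade on how their prices move together. For example, a call on AAPL + MSFT with strike 300 pays $\max\{S_{\rm AAPL}+S_{\rm MSFT}-300,0\}$ at expiration. Few investors want exactly the same contract, so an exchange must cover the options it sells with different options that it buys.

Wang et al. [1] formulate this task as maximizing profit subject to no loss in any future state. Their main theorem [1, Theorem 3] says that the problem is coNP-hard, even if each option involves at most two assets. The theorem concerns the exact optimum. It leaves open whether an efficient exchange can collect most of the profit, or at least find a trade whenever bids are far above the cost of covering them.

### 1.1 Limits of Approximate Clearing

We show that neither is possible unless $\mathrm P=\mathrm{NP}$. Consider markets on $U$ assets that trade only standard options and options on sums $S_i+S_j$. It is coNP-hard to distinguish the following cases:

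- Some riskless match has revenue more than $U^{2-\varepsilon}$ times its entire cost, including the cash reserved for its worst-case liability.
- No riskless match has positive profit.

The exponent 2 is optimal: a polynomial-time algorithm earns at least the profit that would be available if all bids were divided by $\binom U2$.

### 1.2 A Classification by Contract Menus

Wang et al. ask whether limiting expressiveness can make matching efficient. We answer this for limits on the weight vectors that traders may use. Assume that standard options are allowed on both sides, and that each permitted weight vector may be used in calls and puts on any assets and at any strike.

Let $k<\infty$ be the largest number of assets in a permitted buy order. Let $r$ be the largest number of weights of the less frequent sign in such an order. A *spread* is an option on two assets whose weights have opposite signs. Theorem 1 gives the following table.

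| Nonstandard sell orders permitted | Buy orders | Polynomial-time factor | coNP-hard factor |
|---|---|---|---|
| Some with two weights of the same sign | any | $O(U^k)$ | $U^{k-\varepsilon}$ |
| Spreads, and no other multi-asset options | $r\ge1$ | $O(U^r)$ | $U^{r-\varepsilon}$ |
| No multi-asset options | $r\ge1$ | $2^{k-1}$ | a constant above 1 |
| None with two weights of the same sign | $r=0$ | 1 (exact) | none |

The main algorithmic step is in the second row. Once the values of $r$ suitable assets are fixed, the risk of a group of buy orders can be checked by submodular minimization. These values range over a continuum, however. We use Helly's theorem and the lattice structure of spreads to reduce them to polynomially many candidates, at the cost of a constant factor.

### 1.3 Roadmap

Section 2 reviews earlier work, and Section 3 recalls the model. Section 4 states the results. Section 5 gives the lower bounds and Section 6 the algorithms. Section 7 lists open questions. Three proofs are deferred to the appendices.

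## 2 Related Work

### 2.1 Combinatorial Markets and Arbitrage

The closest work is [1], which introduces the model, proves exact hardness from Vertex Cover, and gives a constraint generation algorithm without a polynomial time bound. Fortnow et al. [2] prove that matching divisible orders on Boolean securities is coNP-complete. Bertsimas and Popescu [3] prove hardness results for optimal option price bounds. D'Aspremont and El Ghaoui [4] give relaxations and tractable cases for basket options. We know of no earlier tight approximation bounds for the clearing problem.

Our lower bounds use the hardness of graph coloring [5, 6, 7]. Encoding a coloring as a probability distribution with prescribed marginals is a familiar idea from fractional coloring [8] and from Pitowsky's work on correlation polytopes [9].

### 2.2 Piecewise Linear and Submodular Optimization

Checking the risk of one given match is a positivity problem for a ReLU network with one hidden layer. Froese et al. [10] prove that positivity, and approximating the maximum of such a network, are NP-hard and W[1]-hard in the dimension. Eisenbrand et al. [11] study approximations for the related zonotope containment problem. In those problems the coefficients are given, whereas an exchange chooses them.

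Submodularity marks the boundary of exact tractability in several classifications of valued constraint problems [12, 13], which are the model for ours. Bodirsky et al. [14] treat homogeneous piecewise linear submodular costs. Our exact case is a direct application of known tools: minimizing out variables preserves submodularity [15], and submodular set functions can be minimized efficiently [16]. Han and Gómez [17] use this combination for problems with indicator variables.

Running the ellipsoid method with an approximate separation routine is also standard; see Jansen [18]. Guarantees that treat the revenue and cost of a profit objective differently appear in Feige et al. [19].

## 3 Background and Notations

A *state* is a vector $S\in\mathbb R^U_{\ge0}$ of asset values at expiration. Write $x^+=\max\{x,0\}$. Every option pays the positive part of an affine function of $S$, which we call its *form*. Conversely, every affine function is the form of a call or put with a nonnegative strike.

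Buy order $m\in[M]$ has payoff $f_m=\ell_m^+$ and bid $b_m>0$. Sell order $n\in[N]$ has payoff $g_n=h_n^+$ and ask $a_n>0$. All data are rational and encoded in binary. Each order is for one unit, and orders may be repeated.

A *match* consists of fractions $\gamma\in[0,1]^M$ and $\delta\in[0,1]^N$ and an offset $L\in\mathbb R$. Its *liability* and *cover* are
$$F(S)=\sum_m\gamma_mf_m(S),\qquad G(S)=L+\sum_n\delta_ng_n(S).$$
The match is *feasible* if $F\le G$ in every state. For $\rho\ge1$, define
$$\mathrm{OPT}_\rho=\max\left\{\frac{b^\top\gamma}{\rho}-a^\top\delta-L\ :\ (\gamma,\delta,L)\text{ is feasible}\right\}.\tag{1}$$
The objective at $\rho=1$ is the *profit*, and (1) is then Mechanism M.2 of [1]. The empty match shows that $\mathrm{OPT}_\rho\ge0$.

## 4 Classifying Combinatorial Options Markets

### 4.1 Approximate Clearing

**Definition 1.** A *$\rho$-clearing* is a feasible match whose profit is at least $\mathrm{OPT}_\rho$. The promise problem *$\rho$-Match* is to decide between

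- Yes: $\mathrm{OPT}_\rho>0$;
- No: $\mathrm{OPT}_1=0$.

A 1-clearing is an optimal clearing. An algorithm that finds a $\rho$-clearing solves $\rho$-Match. So does an algorithm that earns any positive fraction of the optimal profit.

**Example 1 (Sharing a reserve).** Two traders bid 6 each for $(S_1-100)^+$ and $(S_2-100)^+$. Three others ask 0.5 each for $(S_1-110)^+$, $(S_2-110)^+$, and $(S_1+S_2-210)^+$. Accepting all five orders is feasible with $L=10$. If only one asset exceeds 100, its call at 110 caps the net liability at 10. If both do, the call on the sum caps it. The profit is $12-1.5-10=0.5$, and it stays positive when the bids are divided by any $\rho<12/11.5$. ∎

The option on the sum lets two buy orders share one cash reserve. Our reductions use a graph to specify which orders can share.

### 4.2 Contract Menus

**Definition 2.** A *pattern* is a nonempty vector $w$ of nonzero rationals. An option *has pattern $w$* if its form is $\pm\sum_jw_jS_{i_j}+c$ for distinct assets $i_j$ and a rational $c$. The *minority* of $w$ is the smaller of its numbers of positive and negative entries. A *spread* is a pattern of length two and minority one.

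A *menu* is a pair $(\mathcal B,\mathcal A)$ of sets of patterns, both containing the standard pattern $(1)$, such that the lengths in $\mathcal B$ are bounded. A market follows the menu if its buy orders have patterns in $\mathcal B$ and its sell orders have patterns in $\mathcal A$.

**Theorem 1.** *Fix a menu and $\varepsilon\in(0,1)$. Let $k$ be the largest length and $r$ the largest minority in $\mathcal B$. For markets that follow the menu, exactly one of these cases applies.*

*(a) Some pattern in $\mathcal A$ has two entries of the same sign. Then an $O(U^k)$-clearing can be found in polynomial time, and $U^{k-\varepsilon}$-Match is coNP-hard.*

*(b) Case (a) fails, $r\ge1$, and $\mathcal A$ contains a spread. Then an $O(U^r)$-clearing can be found in polynomial time, and $U^{r-\varepsilon}$-Match is coNP-hard.*

*(c) All patterns in $\mathcal A$ have length one, and $r\ge1$. Then a $2^{k-1}$-clearing can be found in polynomial time, and $\rho_0$-Match is coNP-hard for an absolute constant $\rho_0>1$.*

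*(d) Case (a) fails and $r=0$. Then an optimal clearing can be found in polynomial time.*

The cases are exhaustive because a pattern without two entries of the same sign either has length one or is a spread. Applying (a) to the menu of all patterns of length at most $k$, and to the menu with patterns $(1)$ and $(1,\dots,1)$ on both sides, gives the following. Its case $k=2$ strengthens [1, Theorem 3].

**Corollary 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. For options on at most $k$ assets, an $O(U^k)$-clearing can be found in polynomial time. The problem $U^{k-\varepsilon}$-Match is coNP-hard, even if all options are calls and puts on unweighted sums of at most $k$ assets.*

One contract form suffices for a polynomial gap, even without standard options.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, $U^{1-\varepsilon}$-Match is coNP-hard even if every option has a payoff of the form $(S_i-S_j)^+$.*

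The algorithm of Theorem 1(b) matches this exponent.

## 5 Hardness of Matching Orders

### 5.1 Constructing Markets

We certify No instances by a distribution that is consistent with every quote.

**Lemma 1.** *If a finitely supported distribution on states has $\mathbb Ef_m\ge b_m$ and $\mathbb Eg_n\le a_n$ for all orders, then $\mathrm{OPT}_1=0$.*

*Proof.* Taking expectations in $F\le G$ gives $b^\top\gamma\le L+a^\top\delta$. ∎

Each reduction for Theorem 1 uses at most two fixed patterns besides $(1)$. Choose a rational $\theta\in(0,1]$ and an integer $W\ge1$ such that all their entries have absolute value in $[\theta,W]$.

**Corner options.** Place distinct assets $i_1,i_2,\dots$ in the positions of a pattern $w$. The *target* of position $j$ is 1 if $w_j>0$ and 0 if $w_j<0$. Put $d_j=1-S_{i_j}$ in the first case and $d_j=S_{i_j}$ in the second. The *corner option* of height $t\in(0,\theta]$ pays
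$$\Big(t-\sum_j|w_j|d_j\Big)^+.$$
It has pattern $w$ and pays at most $t$ on $[0,1]^U$. On $\{0,1\}^U$, it pays $t$ if all its assets are at their targets, and zero otherwise.

**Pinned assets.** We often specify assets for only some positions. The remaining positions are filled from a shared pool of $O(1)$ *pinned* assets. Each has a designated value, 0 or 1, and is used only in positions with that target. Let $Q$ be the set of states in $[0,1]^U$ where every pinned asset has its designated value. On $Q$, pinned positions have $d_j=0$.

**Lemma 2.** *Given $J$ orders whose weights have absolute value at most $W$, one can add $O(JWU)$ standard sell orders, called guards, that pay zero on $Q$ and have the following property. A match that buys every guard in full and satisfies $F\le G$ on $Q$ is feasible.*

*Proof.* For each unpinned asset, add $JW$ copies of $(S_i-1)^+$. For each asset pinned at 0, add $JW$ copies of $S_i^+$. For each asset pinned at 1, add $JW$ copies of both $(S_i-1)^+$ and $(1-S_i)^+$.

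Let $S'$ be the point of $Q$ nearest to a state $S$. The guards pay $JW\|S-S'\|_1$ at $S$. The net liability of the original $J$ orders changes by at most this amount between $S'$ and $S$. ∎

### 5.2 Polynomial Gaps

Zuckerman [6], derandomizing Feige and Kilian [5], proved the following. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish graphs $H=(V,E)$ on $\nu$ vertices with $\chi(H)\le\nu^\eta$ from those with $\chi(H)\ge\nu^{1-\eta}$. We may assume that $\nu$ is sufficiently large.

The fractional chromatic number is at least $\chi(H)/(1+\ln\nu)$ [8]. In the second case, linear programming duality therefore gives $y\in[0,1]^V$ such that
$$\sum_{v\in V}y_v\ge\nu^{1-2\eta},\qquad\sum_{v\in I}y_v\le1\quad\text{for every independent set }I.\tag{2}$$

*Proof of hardness in Theorem 1(a) and (b).* Let $e=k$ in case (a) and $e=r$ in case (b). Set
$$\eta=\frac{\varepsilon}{4e},\qquad\kappa=\lfloor\nu^\eta\rfloor,\qquad\tau=\frac{\theta^2}{4W}.$$
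Take $e$ copies of $H$, called *layers*, with nodes $(j,v)\in[e]\times V$. We give each node one or two assets, and define a *conflict option* for each edge of each layer.

- **Case (a).** Choose $w\in\mathcal B$ of length $e$ and $u\in\mathcal A$ with two entries of the same sign. Layer $j$ is responsible for position $j$ of $w$. Node $(j,v)$ owns one asset, whose target is that of position $j$. For an edge $vv'$, negate $u$ if necessary so that its two chosen entries have the sign of $w_j$. The conflict option is the corner option of height $\theta$ with the assets of $(j,v)$ and $(j,v')$ in those two positions.

- **Case (b).** Choose $w\in\mathcal B$ of minority $e$ and a spread $u\in\mathcal A$. Make each layer responsible for its own positive position and its own negative position of $w$. Node $(j,v)$ owns one asset with target 1 and one with target 0. For an edge $vv'$, oriented arbitrarily, the conflict option is the corner option of pattern $u$ and height $\theta$ on the target-1 asset of $(j,v)$ and the target-0 asset of $(j,v')$, each placed in the position with its target.

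For each tuple $(v_1,\dots,v_e)\in V^e$, create a buy order with bid $\tau/\kappa^e$. It is for the corner option of pattern $w$ and height $\tau$ in which the assets of $(j,v_j)$ fill the positions of layer $j$, according to their targets. Thus $M=\nu^e$.

Create $M$ sell orders for each conflict option, and add the guards of Lemma 2. Set every ask to $\tau/N$, where $N$ is the resulting number of sell orders. The market follows the menu, is built in polynomial time, and has $U=O(\nu)$.

*Suppose $\chi(H)\le\nu^\eta$.* Fix a proper coloring with colors in $[\kappa]$, and draw colors $c_1,\dots,c_e$ independently and uniformly. If $v$ has color $c_j$, put the assets of $(j,v)$ at their targets. Otherwise put them at the opposite ends of $[0,1]$. Give pinned assets their designated values.

Each buy order pays $\tau$ with probability $\kappa^{-e}$, so its expected payoff equals its bid. No conflict option pays, because the coloring is proper, and no guard pays. Lemma 1 gives $\mathrm{OPT}_1=0$.

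*Suppose $\chi(H)\ge\nu^{1-\eta}$.* With $y$ as in (2), set
$$\gamma_{(v_1,\dots,v_e)}=\prod_{j=1}^ey_{v_j},\qquad\delta=\mathbf 1,\qquad L=\tau.$$

**Claim 1.** *This match is feasible.*

By Lemma 2, it suffices to consider $S\in Q$. Call a node *active* if all its assets are within $\tau/\theta$ of their targets. A buy order pays at most $\tau$, and pays nothing unless all its nodes are active.

If two adjacent nodes of one layer are active, their conflict option pays at least
$$\theta-2W\tau/\theta=\theta/2\ge\tau.$$
Its $M$ copies then cover the whole liability. Otherwise the active nodes of each layer $j$ form an independent set $I_j$, and
$$F(S)\le\tau\prod_{j=1}^e\sum_{v\in I_j}y_v\le\tau\le G(S).$$
This proves the claim.

The match has $b^\top\gamma\ge\tau\nu^{e(1-3\eta)}=\tau\nu^{e-3\varepsilon/4}$ and $a^\top\delta+L=2\tau$. Since $U=O(\nu)$, we obtain $\mathrm{OPT}_\rho>0$ for $\rho=U^{e-\varepsilon}$ and large $\nu$. Graphs of small chromatic number map to No instances and graphs of large chromatic number to Yes instances, which proves coNP-hardness. ∎

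Appendix A proves the hardness in Theorem 1(c) and Theorem 2.

## 6 Algorithms to Match Combinatorial Options

### 6.1 From Risk Tests to Clearing

**Definition 3.** A *$\rho$-test* takes a market and a rational match. It either returns a rational state with $F(S)>G(S)$, or *accepts*. It may accept only if $F\le\rho G$ in every state.

If a test accepts $(\gamma,\delta,L)$, then $(\gamma/\rho,\delta,L)$ is feasible. The ellipsoid method turns this observation into the next lemma, proved in Appendix B.

**Lemma 3.** *Let $\rho\ge1$ be a given rational of polynomial encoding length. A polynomial-time $\rho$-test for a class of markets yields a polynomial-time $\rho$-clearing algorithm for that class.*

We use three elementary facts to build tests.

1. **Linear programs.** Since $\delta\ge0$, the epigraph of $G$ has a linear description with one auxiliary variable per sell order. We can therefore minimize $G$ minus an affine function, or impose $G\le\lambda$, in a linear program. Every test first checks that $G\ge0$ in all states. If this fails, it has found a state with $F>G$.

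2. **Grouping.** Suppose the buy orders are partitioned into at most $R$ groups, each with a $c$-test. Testing each group against the entire cover $G$ gives a $cR$-test. Indeed, a violation for one group is a violation for $F$, and otherwise we sum the accepted inequalities.

3. **Small witnesses.** Fix a rational $c$. If $F>cG$ somewhere, this happens at a rational state $p$ of polynomial encoding length, because fixing the signs of all forms makes the condition a system of linear inequalities. When $G\ge0$, we can thus compute a polynomially bounded integer $B$ for which we may assume
$$p\in D:=[0,2^B]^U,\qquad G(p)\in\{0\}\cup[2^{-B},2^B].\tag{3}$$

We assume $U\ge k$, adding unused assets if necessary.

*Proof of the upper bound in Theorem 1(a).* Assign each buy order to a set of $k$ assets that contains all its assets. This gives at most $\binom Uk$ groups.

Within a group, the forms define at most $M$ hyperplanes in $\mathbb R^k$. Their $O(M^k)$ full-dimensional regions can be listed in polynomial time. The group's liability is convex, so it is the maximum of the affine functions with which it agrees on these regions. Compare each such function with $G$ by linear programming. This is a 1-test for the group, and grouping gives a $\binom Uk$-test. ∎

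### 6.2 Monotone Buy Orders

Call a form *monotone* if its weights are all nonnegative or all nonpositive. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

If no sell form has two nonzero weights of the same sign, then $G$ is *submodular*:
$$G(x\vee x')+G(x\wedge x')\le G(x)+G(x').\tag{4}$$
To see this, let $h$ be such a form. The values $h(x\vee x')$ and $h(x\wedge x')$ lie between $h(x)$ and $h(x')$ and have the same sum. Convexity of the positive part gives the inequality for $h^+$, and we sum over sell orders.

**Lemma 4.** *Suppose we are given $\sigma\in\{-1,1\}^U$ such that, in the variables $x_i=\sigma_iS_i$, every buy form is monotone and no sell form has two nonzero weights of the same sign. Then there is a polynomial-time 1-test.*

*Proof.* By (3), it suffices to minimize $G-F$ over $D$, which is also a box in the variables $x$. Apply the identity $\ell^+=\ell+(-\ell)^+$ to the nonincreasing buy forms. This writes $F=A+\sum_m\gamma_m\tilde\ell_m^+$, where $A$ is affine and each $\tilde\ell_m$ is nondecreasing. For $Z\subseteq[M]$, put
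$$\Phi(Z)=\min_x\Big\{G(x)-A(x)-\sum_{m\in Z}\gamma_m\tilde\ell_m(x)\Big\},$$
with the minimum taken over the box. Each value is computed by a linear program, and $\min_Z\Phi(Z)=\min_x(G-F)$.

Let $x,x'$ attain $\Phi(Z),\Phi(Z')$. Then
$$\sum_{m\in Z\cup Z'}\gamma_m\tilde\ell_m(x\vee x')+\sum_{m\in Z\cap Z'}\gamma_m\tilde\ell_m(x\wedge x')\ \ge\ \sum_{m\in Z}\gamma_m\tilde\ell_m(x)+\sum_{m\in Z'}\gamma_m\tilde\ell_m(x').$$
An index in both sets contributes equally to the two sides. For an index in only one set, monotonicity applies.

Together with (4), this gives $\Phi(Z\cup Z')+\Phi(Z\cap Z')\le\Phi(Z)+\Phi(Z')$. A rational submodular set function can be minimized in polynomial time from a value oracle [16, Chapter 10]. If the minimum is negative, the corresponding linear program supplies a state with $F>G$. Otherwise we accept. ∎

*Proof of the upper bounds in Theorem 1(c) and (d).* Case (d) follows from Lemma 4 with $\sigma=\mathbf1$.

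In case (c), the condition on sell forms holds for every $\sigma$. Let $F_\sigma$ be the liability of those buy orders whose forms are monotone in the variables $\sigma_iS_i$. For fixed $k$, one can construct in polynomial time a list of sign vectors on which every $k$ coordinates are uniformly distributed [20]. Each buy order is included in $F_\sigma$ for at least a $2^{1-k}$ fraction of the list.

Apply Lemma 4 to every $F_\sigma$. A violation for one of them is a violation for $F$. If all are accepted, averaging gives $2^{1-k}F\le G$. ∎

### 6.3 Covering Mixed-Sign Orders with Spreads

In case (b), changing the sign of an asset can destroy the submodularity of the cover. We instead fix the values of the assets that prevent monotonicity, one at a time.

**Lemma 5.** *Fix $r\ge0$. Suppose no sell form has two nonzero weights of the same sign. Suppose also that a set $T$ of $r$ assets is given, and that the weights of all buy forms outside $T$ are nonnegative, or that they are all nonpositive. Then there is a polynomial-time $4^r$-test.*

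*Proof.* We use induction on $r$. The case $r=0$ is Lemma 4. For $r\ge1$, check that $G\ge0$, choose $i\in T$, and take $B$ and $D$ from (3) with $c=4^r$. Let
$$\Lambda=\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le B\}.$$
For $\lambda\in\Lambda$ and each buy order $m$, define the polytope
$$C_m^\lambda=\{S_T:S\in D,\ G(S)\le\lambda,\ \ell_m(S)\ge0\}\subseteq\mathbb R^T.$$
The test proceeds as follows.

> **Algorithm 1.**
>
> 1. For every $\lambda\in\Lambda$ and every nonempty set $Z$ of at most $r$ buy orders, compute the minimum and maximum of coordinate $i$ on $\bigcap_{m\in Z}C_m^\lambda$, if this intersection is nonempty. Let $\mathcal E$ be the set of values obtained.
> 2. Form the set
> $$Y=\Big\{\alpha+\frac{j}{4M}(\beta-\alpha):\alpha,\beta\in\mathcal E,\ j=0,\dots,4M\Big\}.$$
> 3. For each $y\in Y$, substitute $S_i=y$ and run the $4^{r-1}$-test with $T\setminus\{i\}$. Return any violating state found. If there is none, accept.

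Each optimization in Step 1 is a linear program with one copy of $S$ for each $m\in Z$, where the copies agree on $T$. Thus $Y$ has polynomial size and encoding length. Substitution preserves the hypotheses and the recursion has constant depth, so the running time is polynomial. Correctness follows from the next claim.

**Claim 2.** *If $F>4^rG$ in some state, then $F(p')>4^{r-1}G(p')$ for a state $p'$ with $p'_i\in Y$.*

Choose $p$ as in (3) with $F(p)>4^rG(p)$. Choose $\lambda\in\Lambda$ with $G(p)\le\lambda\le2G(p)$. Let $Z=\{m:\ell_m(p)>0\}$, which is nonempty. The polytope $C=\bigcap_{m\in Z}C_m^\lambda$ contains $p_T$. Let $[\alpha,\beta]$ be the range of coordinate $i$ on $C$.

*The endpoints belong to $\mathcal E$.* The sets $C_m^\lambda$ for $m\in Z$ and the open halfspace $\{z:z_i>\beta\}$ have no common point. By Helly's theorem in $\mathbb R^r$, some subfamily of at most $r+1$ of these convex sets has no common point. It includes the halfspace, since $C$ is nonempty. The remaining sets, between 1 and $r$ in number, have an intersection that contains $C$ and satisfies $z_i\le\beta$. Hence $\beta\in\mathcal E$. The same argument applies to $\alpha$.

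*One state serves all orders in $Z$ at an endpoint.* Choose $z\in C$ such that $z_i$ is an endpoint of $[\alpha,\beta]$ farthest from $p_i$. For each $m\in Z$, there is a state $q^m\in D$ with
$$q^m_T=z,\qquad G(q^m)\le\lambda,\qquad\ell_m(q^m)\ge0.$$
Let $q=\bigvee_{m\in Z}q^m$ if the buy weights outside $T$ are nonnegative, and $q=\bigwedge_{m\in Z}q^m$ otherwise. Then $q_T=z$, and monotonicity outside $T$ gives $\ell_m(q)\ge0$ for all $m\in Z$. Repeated use of (4) and $G\ge0$ gives
$$G(q)\le\sum_{m\in Z}G(q^m)\le M\lambda.$$

*A short step toward this state reaches $Y$.* Consider $p'=(1-s)p+sq$ for $0\le s\le1/(2M)$. As $s$ varies, $p'_i$ covers a closed subinterval of $[\alpha,\beta]$ of length at least $(\beta-\alpha)/(4M)$. We can therefore choose $s$ so that $p'_i\in Y$. Convexity gives
$$G(p')\le G(p)+\lambda/2\le2G(p),$$
and consequently
$$F(p')\ge\sum_{m\in Z}\gamma_m\ell_m(p')\ge(1-s)F(p)\ge\tfrac12F(p)>2\cdot4^{r-1}G(p)\ge4^{r-1}G(p').$$
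This proves the claim and the lemma. ∎

*Proof of the upper bound in Theorem 1(b).* Every buy form has at most $r$ negative weights or at most $r$ positive weights. Assign it a set $T$ of $r$ assets containing these weights, together with the sign of its weights outside $T$. This gives at most $2\binom Ur$ groups, each satisfying Lemma 5. Grouping yields a test with factor $2\cdot4^r\binom Ur=O(U^r)$, and Lemma 3 applies. ∎

## 7 Discussion

The difficulty of clearing combinatorial options persists under very large mispricing, and the signs of the permitted weights determine how large. The distinction already appears with two assets per option. A market for sums has optimal exponent two, while a market for spreads has optimal exponent one.

Two questions remain. *First*, what is the best constant in Theorem 1(c)? For two-asset options, we only place it between $\rho_0$ and 2. *Second*, how do the exponents change if the exchange also restricts which assets may be combined? Our menus restrict weights alone, so they do not cover the hierarchical markets suggested in [1].

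## A Deferred Proofs from Section 5

### A.1 Hardness in Theorem 1(c)

There is an absolute constant $\varepsilon_0\in(0,1)$, which we take to be rational, with the following property [7]. It is NP-hard to distinguish 3-colorable graphs $H=(V,E)$ from graphs in which every 3-coloring leaves at least $\varepsilon_0|E|$ edges monochromatic.

Create an asset for each pair in $V\times[3]$. For an edge $vv'$, consider the *prism* on $\{v,v'\}\times[3]$. It consists of a triangle on $\{v\}\times[3]$, a triangle on $\{v'\}\times[3]$, and the three edges joining $(v,c)$ to $(v',c)$.

Choose $w\in\mathcal B$ with entries of both signs. For every edge of $H$, create these buy orders:

- For each of the 18 ordered adjacent pairs $(i,j)$ of its prism, one corner option of pattern $w$ and height $\theta$, with $i$ in a positive position and $j$ in a negative position. The bid is $\theta/3$.
- For each of its six assets $i$, two puts $(\theta-S_i)^+$. Each bid is $2\theta/3$.

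The bids total $14\theta|E|$. The only sell orders are the guards of Lemma 2, with equal asks totaling $\theta\varepsilon_0|E|/2$.

*Suppose $H$ is 3-colorable.* Permute the colors of a proper coloring uniformly at random. Set asset $(v,c)$ to 1 if $v$ has color $c$, and to 0 otherwise. Give pinned assets their designated values. Each asset $(v,c)$ equals 1 with probability $1/3$, and its prism neighbors then equal 0. Every buy order thus has expected payoff equal to its bid, and no guard pays. Lemma 1 gives $\mathrm{OPT}_1=0$.

*Suppose every 3-coloring has at least $\varepsilon_0|E|$ monochromatic edges.* Accept all orders. The liability is convex, so its maximum on $Q$ is attained at a Boolean state.

At such a state, let $X$ be the set of assets equal to 1 in a given prism, and let $t$ be the number of prism edges inside $X$. The prism is 3-regular, so its orders pay
$$\theta\big[(3|X|-2t)+2(6-|X|)\big]=\theta\,(12+|X|-2t).$$
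A triangle containing $s=0,1,2,3$ members of $X$ contributes $s-s(s-1)=0,1,0,-3$, respectively, to $|X|-2t$. Edges between the triangles can only lower this quantity. The orders therefore pay $14\theta$ if each triangle has exactly one member of $X$ and these two members have different colors. Otherwise they pay at most $13\theta$.

Color $v$ with $c$ if $(v,c)$ is its only asset equal to 1, and arbitrarily if there is no such $c$. Every edge whose orders pay $14\theta$ is properly colored. Hence $F\le\theta(14-\varepsilon_0)|E|$ on $Q$, and by Lemma 2 this value of $L$ is feasible. With $\rho_0=1+\varepsilon_0/28$,
$$\mathrm{OPT}_{\rho_0}\ge\theta|E|\left(\frac{14}{\rho_0}-14+\frac{\varepsilon_0}{2}\right)>0.\qquad∎$$

### A.2 Proof of Theorem 2

Use the coloring problem of Section 5.2 with $\eta=\varepsilon/4$ and $\kappa=\lfloor\nu^\eta\rfloor$. Create assets $X_v,Y_v$ for $v\in V$ and two further assets $X_*,Y_*$. We use the same symbols for their values. The orders are:

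- a buy order on $(X_v-Y_v)^+$ with bid $1/\kappa$, for each vertex $v$;
- one sell order on $(X_*-Y_*)^+$ with ask 1;
- $\nu$ *cheap* sell orders on each of $(X_v-X_*)^+$ and $(Y_*-Y_v)^+$ for every vertex $v$, and on $(X_v-Y_{v'})^+$ for every edge $vv'$, oriented arbitrarily. Each has ask $1/N$.

*Suppose $H$ is $\kappa$-colorable.* Choose one of the $\kappa$ color classes uniformly. Set $(X_v,Y_v)=(1,0)$ on that class and $(0,1)$ elsewhere, and set $(X_*,Y_*)=(1,0)$. Cheap orders pay zero, and every other order has expected payoff equal to its price. Lemma 1 gives $\mathrm{OPT}_1=0$.

*Suppose $y$ satisfies (2).* Take $\gamma=y$, $\delta=\mathbf1$, and $L=0$. For $x,x'\ge0$,
$$(x-x')^+=\int_0^\infty\big(\mathbf1[x>t]-\mathbf1[x'>t]\big)^+\,dt,$$
so it suffices to check feasibility at Boolean states.

If a cheap order pays, then $G\ge\nu\ge F$. Otherwise $I=\{v:X_v=1,\ Y_v=0\}$ is independent, so $F=\sum_{v\in I}y_v\le1$. If $I$ is empty, then $F=0$. If it is nonempty, then $X_*=1$ and $Y_*=0$, so $G=1$.

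The match is therefore feasible, and $\mathrm{OPT}_\rho\ge\nu^{1-3\eta}/\rho-2$. Since $U=2\nu+2$, this is positive for $\rho=U^{1-\varepsilon}$ and large $\nu$. ∎

## B Deferred Proof from Section 6

### B.1 Proof of Lemma 3

**A finite description.** Choosing a weak sign for every form divides the state space into polyhedral cells. Each nonempty cell is pointed, and $F-G$ is affine on it. Thus $F\le G$ holds on a cell exactly when it holds at the vertices and the slope of $F-G$ is nonpositive along the extreme rays.

Each of these conditions is a linear inequality in $(\gamma,\delta,L)$ whose encoding length is polynomial in the market size. Together with the bounds on $\gamma$ and $\delta$, they define the polyhedron $P$ of feasible matches. Given a state with $F>G$, we find a violated inequality of this family by maximizing $F-G$ over a cell containing that state.

Let $\varphi$ be the objective in (1). The constraint at $S=0$ gives
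$$0\le\mathrm{OPT}_\rho\le\sum_mb_m+\sum_ng_n(0).$$
By the finite description, $\mathrm{OPT}_\rho$ is attained. It is a rational with denominator at most $2^K$, for a computable and polynomially bounded $K$.

**One target value.** We use the following form of the ellipsoid method [16, Theorem 6.4.1]. Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, one can find a point in it or determine that it is empty in oracle-polynomial time.

For a rational $t$, run this method on $P\cap\{\varphi\ge t\}$. At each query, first check the bounds on $\gamma,\delta$ and the inequality $\varphi\ge t$, and then run the $\rho$-test. If the test returns a state, supply a violated inequality as above. If it accepts, stop.

All answers before stopping are valid separations. Also, every point of $P$ satisfies $F\le\rho G$. So in polynomial time we obtain one of two outcomes: a match with $F\le\rho G$ and $\varphi\ge t$, which we call a *success at $t$*, or the correct conclusion that $\mathrm{OPT}_\rho<t$.

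**Searching for the value.** Start with the empty match as a success at $t_0=0$, and with $t_1$ above the displayed upper bound. Bisect, maintaining a success at $t_0$ and the inequality $\mathrm{OPT}_\rho<t_1$, until $t_1-t_0<2^{-2K}$.

The interval $[t_0,t_1]$ now contains at most one rational with denominator at most $2^K$. If there is one, find it by continued fractions and run the procedure once more at that value. Either $\mathrm{OPT}_\rho\le t_0$, or this rational is $\mathrm{OPT}_\rho$ and the last run succeeds.

The best success $(\gamma,\delta,L)$ therefore has $\varphi\ge\mathrm{OPT}_\rho$. The match $(\gamma/\rho,\delta,L)$ is feasible and has profit $\varphi(\gamma,\delta,L)$, so it is a $\rho$-clearing. ∎
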